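\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Convergence Rates of Expected Improvement on Gaussian Process Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how fast the expected improvement (EI) method finds the maximum of a function drawn from its own prior, using $T$ exact evaluations. For Mat\'ern priors of smoothness $\nu$ on $[0,1]^d$, the known rates are polynomial. We prove that, for every $\nu$ and $d$, ordinary EI almost surely has simple regret at most $\exp(-cT^{2\nu/(2\nu+d)})$ for large $T$. For $\nu<2$, this is its exact rate, up to the constant $c$, on almost every path with an interior maximum. For $2<\nu<d/2$, the exact rate at a nondegenerate interior maximum is instead $\exp(-\Theta(T^{2\nu/d}))$. In expectation, EI has the best rate of any method when $\nu<d/2$, and regret at most $\exp(-T^{1/2-o(1)})$ otherwise. Thompson sampling and GP-UCB with its usual schedule have only polynomially small expected regret. The results for EI also hold when the mean and amplitude are estimated by maximum likelihood.
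\end{abstract}

\section{Introduction}
\subsection{Motivation}
Bayesian optimization models an expensive objective as a Gaussian process and uses the posterior to choose the next evaluation. Its standard rule is expected improvement \cite{mockus}, which is the basis of the EGO algorithm for deterministic computer experiments \cite{jones}. EI queries the point that raises the best observed value the most on average. It looks only one step ahead and has no exploration parameter.

A basic question is how fast this rule converges when its model is correct. Existing analyses control the error by the posterior standard deviation, and they give polynomial rates that a fixed grid also attains. They therefore do not show that EI gains anything by adapting to the data. The obstacle is that EI can spend many evaluations on a peak that later turns out not to be the highest.

\subsection{Related Works}
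Locatelli \cite{locatelli} studied the convergence of EI under the Wiener prior. Vazquez and Bect \cite{vb} proved consistency for a class of priors that includes the Mat\'ern family. Bect et al. \cite{bbg} extended this to Gaussian processes with continuous paths. These results give no rate.

For objectives in the reproducing kernel Hilbert space (RKHS), Bull \cite{bull} proved the rate $T^{-\min(\nu,1)/d}$ up to logarithms. He also showed that EI can fail to converge when its amplitude is estimated by maximum likelihood. V\'azquez and Petit, as reported in \cite{wangts}, obtained the optimal RKHS rate $T^{-\nu/d}$ for a fixed prior. Liu \cite{liu} showed that the cumulative regret of EI can be linear. Sample paths almost surely lie outside the RKHS, so these results do not cover them. For sample paths, Wang et al. \cite{wangei} proved polynomial error bounds for EI, and we know of no faster bound for EI under a Mat\'ern prior. Polynomial bounds for other methods appear in \cite{grune,takeno}.

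Faster rates are known for specially designed algorithms. The branch and bound method of de Freitas et al. \cite{dsz} has error $\exp(-\tau T/(\log T)^{d/4})$ with high probability on smooth paths with a nondegenerate maximum. For Brownian motion, Calvin et al. \cite{chh} obtained every polynomial rate. Grill et al. \cite{gvm} reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ expected queries.

Our proofs use several earlier ideas. Counting near-optimal cells is the approach of \cite{munos,gvm}. The comparison of EI with a confidence bound follows \cite{bull}. Our determinant bound is a multiscale form of the information gain argument of \cite{srinivas}. That independent perturbations break ties is the principle of the isolation lemma \cite{mvv}. The new steps are a bound on near-ties inside all subregions at once, and a bound on the work that EI loses when the posterior changes its mind.

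\subsection{Contributions and Organization}
\begin{enumerate}
\item Section \ref{sec:problem} defines the priors and the regret.
\item Section \ref{sec:method} describes EI, allowing inexact maximization and an estimated scale, and relates its score to the remaining error.
\item Section \ref{sec:analysis} charges each query to a dyadic cube and derives a tail bound for the regret.
\item Section \ref{sec:results} gives the rates, the matching lower bounds, the separation from other rules, and the extension to EGO. Remark \ref{rem:open} lists the cases in which our bounds do not match.
\end{enumerate}

\section{Problem Definition}\label{sec:problem}
Let $X=[0,1]^d$, $\nu>0$ and
\[
\gamma=\frac{2\nu}{2\nu+d}.
\]

\begin{definition}\label{def:prior}
A centered Gaussian process $f$ on $X$ with continuous paths is $\nu$-regular if its RKHS $H$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ to $X$, with an equivalent norm.
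\end{definition}

Mat\'ern processes of smoothness $\nu$ are $\nu$-regular, for any amplitude and length scales. Brownian motion on $[0,1]$ plus an independent normal constant is $\frac12$-regular. Throughout, $f$ is $\nu$-regular.

A method chooses $x_{t+1}$ as a measurable function of $f(x_1),\dots,f(x_t)$ and an independent seed. These generate the $\sigma$-field $\cF_t$, and $\PP_t=\PP(\cdot\mid\cF_t)$. With $M=\max_Xf$ and $m_t=\max_{i\le t}f(x_i)$, the simple regret is
\[
r_T=M-m_T .
\]
Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation. Given $\cF_t$, the residual $f-\mu_t$ is a centered Gaussian process. Its RKHS is the subspace $H_t\subset H$ of functions vanishing at $x_1,\dots,x_t$. In particular,
\begin{equation}\label{eq:sigma}
\sigma_t(x)=\sup\{\phi(x):\phi\in H_t,\ \|\phi\|_H\le1\}.
\end{equation}

A cube of level $k$ is a closed dyadic subcube of $X$ with side $2^{-k}$. We write $\ell(Q)$ for the level of $Q$, and
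\[
b_k=2^{-\nu k},\qquad b(Q)=b_{\ell(Q)}.
\]
The open concentric cube with three times the side is $Q^+$. A point lies in at most $3^d$ sets $Q^+$ of one level. For each $x$ we fix nested cubes $Q_k(x)\ni x$ of levels $k=0,1,\dots$.

A \emph{tree} is a finite nonempty set of cubes closed under taking parents. There are at most $2^{2^dm}$ trees with $m$ cubes, since a tree is determined by listing the children of each member in breadth-first order.

Positive constants $c,C$ may change between occurrences. They depend only on the prior and the fixed parameters of the method. Constants $c_f,C_f$ may also depend on the realization. We use Gaussian concentration, Dudley's entropy bound and the Cameron--Martin theorem in their standard forms \cite{bogachev}.

\section{The Expected Improvement Method}\label{sec:method}
\subsection{Algorithmic Framework}
Fix $n_0\ge1$ and $\kappa\in(0,1]$.
\begin{enumerate}
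\item Evaluate $f$ at $n_0$ fixed distinct points.
\item After $t\ge n_0$ evaluations, choose an $\cF_t$-measurable scale $s_t>0$. With $\xi$ standard normal, form the score
\[
I_t(x)=\EE_\xi\big(\mu_t(x)+s_t\sigma_t(x)\xi-m_t\big)^+
\]
and let $a_t=\max_XI_t$.
\item Query a point with $I_t(x_{t+1})\ge\kappa a_t$ and return to Step 2.
\end{enumerate}
Ordinary EI has $s_t=\kappa=1$. We assume only that, for some $A\ge1$ and all $t\ge n_0$,
\begin{equation}\label{eq:scale}
\PP\big(s_t\notin[1/A,A]\big)\le Ae^{-t/A}.
\end{equation}

\subsection{Properties of the Posterior}
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-1,2)^d$. For $Q=2^{-k}(z+[0,1]^d)$, put $\psi_Q(x)=c_0b_k\psi(2^kx-z)$. This bump equals $c_0b(Q)$ on $Q$ and vanishes outside $Q^+$.

\begin{lemma}\label{lem:bump}
For a small enough $c_0\in(0,1]$, the following hold.

(a) $\|\sum_Q\alpha_Q\psi_Q\|_H^2\le\sum_Q\alpha_Q^2$ for all finite sums.

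(b) If $Q^+$ contains none of $x_1,\dots,x_t$, then $\sigma_t\ge c_0b(Q)$ on $Q$.

(c) Condition on $\cF_t$, $t\ge0$, and let $\phi_1,\dots,\phi_N\in H_t$ have Gram matrix $\Gamma\preceq I$. On an extended probability space, $f=g+\sum_i\xi_i\phi_i$, where $g$ is continuous and the $\xi_i$ are independent standard normals, independent of $g$.
\begin{proof}
Let $s=\nu+d/2$. Let $F_k$ be the level-$k$ part of the sum in (a), and $\bar\alpha_k$ the Euclidean norm of its coefficients. Bounded overlap gives $\|F_k\|_{H^r}\le Cc_02^{k(r-s)}\bar\alpha_k$ for integers $0\le r\le\lceil2s\rceil$. Interpolation extends this to $r=2s$. For $j\le k$,
\begin{align*}
|\langle F_j,F_k\rangle_{H^s}|&\le\|F_j\|_{H^{2s}}\|F_k\|_{L^2}\\
&\le Cc_0^22^{-s(k-j)}\bar\alpha_j\bar\alpha_k .
\end{align*}
Summing proves (a), and (b) follows from \eqref{eq:sigma}.

For (c), let $\eta_i$ be the linear functional of the residual with $\Cov(\eta_i,f(x))=\phi_i(x)$. Then $\Cov(\eta)=\Gamma$. Put $\xi=\eta+(I-\Gamma)^{1/2}\eta'$ for an independent standard normal vector $\eta'$. Then $\xi$ is standard normal and uncorrelated with $g=f-\sum_i\xi_i\phi_i$, so the two are independent.
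\end{proof}
\end{lemma}

Let $\Pi_Q$ be interpolation by polynomials of degree at most $\lceil\nu\rceil$ in each variable, on the uniform grid of $D=(\lceil\nu\rceil+1)^d$ nodes in $Q$. Its Lagrange basis is bounded on $Q$, uniformly in $Q$.

\begin{lemma}\label{lem:conf}
Let $e$ have the law of the residual given $t\ge0$ fixed points. Let $v\ge1$, and let $Q$ be a cube.

(a) $\Var(e(x)-\Pi_Qe(x))\le Cb(Q)^2$ for $x\in Q$.

(b) With probability at least $1-2e^{-v}$, we have $|e|\le C\sqrt v\,(\sigma_t+b(Q))$ on $Q$.

(c) For integers $t,K\ge1$, with probability at least $1-CtKe^{-v}$, we have $|e|\le C\sqrt v\,(\sigma_t+b_K)$ on $X$.
\begin{proof}
For a finitely supported signed measure $\Lambda$ on $X$, Definition \ref{def:prior} gives
\begin{equation}\label{eq:fourier}
\Var(\Lambda e)\le\sup_{\|\phi\|_H\le1}|\Lambda\phi|^2
\le C\int\frac{|\hat\Lambda(\omega)|^2}{|\omega|^{2\nu+d}}\,d\omega .
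\end{equation}
The measure in (a) has bounded variation, is supported in $Q$, and annihilates polynomials of degree $\lceil\nu\rceil$. Hence $|\hat\Lambda(\omega)|\le C\min\{1,(2^{-\ell(Q)}|\omega|)^{\lceil\nu\rceil+1}\}$, and (a) follows by scaling.

If $R$ is a child of $R'$, then $\Pi_Re-\Pi_{R'}e=\Pi_R(e-\Pi_{R'}e)$. Apply (a) and a union bound to the at most $D2^{di}$ nodes of the $i$th generation below $Q$, for all $i\ge1$. With probability at least $1-e^{-v}$, each such difference is at most $Cb(Q)b_i\sqrt{v+i}$ in absolute value on $R$. Telescoping and continuity give $|e-\Pi_Qe|\le C\sqrt v\,b(Q)$ on $Q$.

Next, $\Pi_Qe(x)=\langle w(x),\xi\rangle$ for a standard normal vector $\xi$ of dimension at most $D$. By (a), $|w(x)|\le\sigma_t(x)+Cb(Q)$. Since $|\xi|\le C\sqrt v$ with probability at least $1-e^{-v}$, (b) follows.

For (c), start from $X$ and split each cube $Q$ of level below $K$ for which $Q^+$ contains a data point. This leaves at most $CtK$ cubes. On each of them $b(Q)\le\sigma_t/c_0+b_K$ by Lemma \ref{lem:bump}(b). Apply (b) to each.
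\end{proof}
\end{lemma}

Taking $t=0$ and $Q=X$ shows that $\|f\|_\infty\le C\sqrt v$ with probability at least $1-2e^{-v}$.

\subsection{Properties of the Score}
\begin{lemma}\label{lem:score}
Suppose $s_t\in[1/A,A]$. At every point and for every $y\ge0$,
\begin{align}
\mu_t+y\sigma_t-m_t&\le Ce^{A^2y^2}a_t,\label{eq:s1}\\
I_t&\le(\mu_t-m_t)^++A\sigma_t .\label{eq:s2}
\end{align}
Where $\mu_t<m_t$ and $I_t>0$,
\begin{equation}\label{eq:s3}
m_t-\mu_t\le A\sigma_t\sqrt{2\log(A\sigma_t/I_t)} .
\end{equation}
Let $v\ge1$. With $\PP_t$-probability at least $1-CtKe^{-v}$,
\begin{equation}\label{eq:global}
M-m_t\le e^{Cv}(a_t+b_K).
\end{equation}
For a cube $R$ and an integer $q\ge0$, with $\PP_t$-probability at least $1-2^{dq+1}e^{-v}$,
\begin{equation}\label{eq:local}
\max_Rf-m_t\le e^{Cv}a_t+C\sqrt v\,b_{\ell(R)+q}.
\end{equation}
\begin{proof}
We have $I_t\ge(\mu_t+y\sigma_t-m_t)^+\,\PP(\xi\ge Ay)$ and $\PP(\xi\ge z)\ge ce^{-z^2}$. This gives \eqref{eq:s1}. Subadditivity of the positive part gives \eqref{eq:s2}. The bound $\EE(\xi-z)^+\le e^{-z^2/2}$ for $z\ge0$ gives \eqref{eq:s3}.

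Now use \eqref{eq:s1} with $y=C\sqrt v$. Lemma \ref{lem:conf}(c) yields \eqref{eq:global}. Lemma \ref{lem:conf}(b), applied to the $2^{dq}$ descendants of $R$ of level $\ell(R)+q$, yields \eqref{eq:local}.
\end{proof}
\end{lemma}

\begin{remark}\label{rem:new}
The score is zero at data points and, by Lemma \ref{lem:bump}(b), positive elsewhere. Hence EI never repeats a query.
\end{remark}

\begin{remark}
The bound \eqref{eq:global} loses a power of $t$, so a query need not be near-optimal at its own scale. We will use \eqref{eq:local} to show that it is near-optimal within a short chain of nested cubes.
\end{remark}

\section{General Simple Regret Analysis}\label{sec:analysis}
We first bound the number of informative queries that a tree can receive.

\begin{lemma}\label{lem:count}
Take any sequence of points, any tree $\cT$ and any $\lambda\ge1$. At most $C\lambda^{d/\nu}|\cT|$ indices $t$ admit a cube $Q\in\cT$ with $x_{t+1}\in Q$ and $\sigma_t(x_{t+1})\ge b(Q)/\lambda$.
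\begin{proof}
The claim concerns only the kernel, so we treat the points as deterministic. For each node $z$ of a cube $Q$, let $V_{Q,z}=f(z)+b(Q)\epsilon_{Q,z}$, with independent standard normal noises. By Lemma \ref{lem:conf}(a), there is $C_0\ge1$ such that
\begin{equation}\label{eq:pred}
\Var\big(f(x)\mid(V_{Q,z})_z\big)\le C_0^2b(Q)^2,\qquad x\in Q.
\end{equation}
Add $j$ generations below every cube of $\cT$, where $j$ is minimal with $b_j\le1/(2C_0\lambda)$. The new tree $\cT'$ has at most $C\lambda^{d/\nu}|\cT|$ cubes. Each counted query lies in a cube $Q\in\cT'$ with $\sigma_t(x_{t+1})\ge2C_0b(Q)$.

Let $Y$ list the values of $f$ at $n$ counted queries, and let $V$ list all $V_{Q,z}$ with $Q\in\cT'$. A covariance determinant is a product of successive conditional variances. Thus \eqref{eq:pred} gives $\det\Cov(Y)\ge4^n\det\Cov(Y|V)$. Ordering parents before children, it also gives $\det\Cov(V)\le\prod_{Q\in\cT'}(Cb(Q)^2)^D$. The noises give $\det\Cov(V|Y)\ge\prod_{Q\in\cT'}b(Q)^{2D}$. Therefore
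\[
4^n\le\frac{\det\Cov(Y)}{\det\Cov(Y|V)}=\frac{\det\Cov(V)}{\det\Cov(V|Y)}\le C^{D|\cT'|},
\]
which proves the claim.
\end{proof}
\end{lemma}

We will twice use the following fact. Suppose that, in a finite adapted process, certain steps are declared trials in advance, and each trial is won with conditional probability at least $\pi$. Then $\exp(\frac\pi2\,\#\text{trials}-\#\text{wins})$ is a supermartingale. So with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:trial}
\#\text{trials}\le2(\#\text{wins}+v)/\pi .
\end{equation}

\begin{definition}
A cube $Q\subseteq R$ is competitive in the cube $R$ if $\max_Qf\ge\max_Rf-b(Q)$. Let $\cN_n(R)$ be the set of such cubes with $\ell(Q)\le\ell(R)+n$. For a tree $\cT$, let $\Phi_n(\cT)=\bigcup_{R\in\cT}\cN_n(R)$.
\end{definition}

The set $\cN_n(R)$ contains $R$ and the parent of each of its other members. Hence $\Phi_n(\cT)$ is a tree containing $\cT$. Although $R$ has exponentially many descendants, only linearly many are competitive.

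\begin{lemma}\label{lem:iso}
Let $n\ge0$ be an integer and let $v\ge0$.

(a) Let $\cR$ be a fixed finite nonempty family of cubes whose levels are congruent modulo $n+1$. With probability at least $1-2e^{-v}$,
\[
\sum_{R\in\cR}|\cN_n(R)|\le C\big((n+1)|\cR|+v\big).
\]

(b) With probability at least $1-2(n+1)e^{-v}$, every tree $\cT$ satisfies $|\Phi_n(\cT)|\le C(n+1)(|\cT|+v)$.
\begin{proof}
Let $\cA$ consist of the members of $\cR$ and their first $n$ generations of descendants. By the congruence condition, each $Q\in\cA$ comes from a unique root $R(Q)\in\cR$. A \emph{forest} is a subset of $\cA$ that contains $\cR$ and the parent of each non-root member. There are at most $2^{2^dm}$ forests of size $m$. By Lemma \ref{lem:bump}, write $f=g+\sum_{Q\in\cA}\xi_Q\psi_Q$.

\emph{Step 1: coefficients are bounded on average over every forest.} For $Q\in\cA$, let
\[
Z_Q=\sum_{i\ge0}b_i\max_P|\xi_P| ,
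\]
where $P$ ranges over the cubes of $\cA$ of level $\ell(Q)+i$ that meet $Q$. An empty maximum is zero. There are at most $(2^i+2)^d$ such cubes, so $\EE Z_Q\le C$.

Each $Z_Q$ is a seminorm of $\xi$. A cube meets at most $3^d$ cubes of any equal or coarser level, so Cauchy--Schwarz gives $\sum_QZ_Q^2\le C|\xi|^2$. The sum of $Z_Q$ over a forest of size $m$ is therefore $C\sqrt m$-Lipschitz in $\xi$. For a large constant $B$, it exceeds $B(m+v)$ with probability at most $e^{-(2^d+1)(m+v)}$. Hence, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:forest}
\sum_{Q\in\cS}Z_Q\le B(|\cS|+v)\quad\text{for all forests }\cS .
\end{equation}

\emph{Step 2: reveal $f$ from below.} First reveal $g$ and all the values $\min(\xi_Q,-2B)$, and set
\[
F=g+\sum_{Q\in\cA}\min(\xi_Q,-2B)\psi_Q .
\]
Then visit the cubes in a fixed order of nondecreasing level. At $Q$, reveal $\zeta_Q=(\xi_Q+2B)^+$ and add $\zeta_Q\psi_Q$ to $F$. Thus $F$ increases to $f$. Once all levels coarser than $\ell(Q)$ are complete, bounded overlap gives
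\begin{equation}\label{eq:rest}
0\le f-F\le B'b(Q)(Z_Q+1)\quad\text{on }Q
\end{equation}
for a constant $B'$.

Put $\lambda=1+B'(2B+1)$. Call $Q$ a trial if $\xi_Q\ge-2B$ and, just before its visit,
\[
\max_QF\ge\max_{R(Q)}F-\lambda b(Q).
\]
Both conditions are known before the visit. The trial is won if $c_0\zeta_Q\ge\lambda+1$. This has a fixed positive conditional probability, so \eqref{eq:trial} applies. Assume from now on that \eqref{eq:trial} and \eqref{eq:forest} hold.

\emph{Step 3: many competitive cubes are trials.} The sets $\cN_n(R)$ form a forest, of size $N$ say. By \eqref{eq:forest}, at least $(N-v)/2$ of its members have $Z_Q\le2B$. Each of these is a trial, by $|\xi_Q|\le Z_Q$, \eqref{eq:rest} and $F\le f$.

\emph{Step 4: there are few wins.} For each root $R$, fix a chain of $n+1$ nested cubes that starts at $R$ and contains a maximizer of $f$ on $R$. Let $Q^*$ be its member of level $k$. When level $k$ begins, \eqref{eq:rest} gives
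\[
\max_Rf-\max_RF\le B'b_k(Z_{Q^*}+1).
\]
A win at level $k$ with root $R$ raises $\max_RF$ by at least $b_k$. So there are at most $B'(Z_{Q^*}+1)$ such wins. The chains form a forest of size $(n+1)|\cR|$. By \eqref{eq:forest}, there are at most $C((n+1)|\cR|+v)$ wins in total. Step 3 and \eqref{eq:trial} now prove (a).

For (b), split a fixed tree of size $m$ into at most $n+1$ families according to level modulo $n+1$. Apply (a) to each, with $v+(2^d+1)m$ in place of $v$. Then take a union bound over all trees.
\end{proof}
\end{lemma}

The queries follow what the posterior believes, and this belief can be wrong for many rounds in a row. The next lemma bounds the total number of cubes that are ever believed to be competitive.

\begin{lemma}\label{lem:belief}
Let $\cS$ be a random subset of a countable set, with $|\cS|\le N$ surely, and let $\delta\le1/2$. Accept an item $i$ at the first time $t$ at which $\PP_t(i\notin\cS)\le\delta$. For every integer $j\ge1$, the probability that at least $4Nj$ items are ever accepted is at most $(2\delta)^j$.
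\begin{proof}
Since $\sum_i\PP_t(i\in\cS)\le N$, at most $2N$ items are accepted at one time. Let $\tau_j$ be the first time that the count reaches $4Nj$. Put $\tau_0=-1$, with $\cF_{-1}$ trivial. If $\tau_{j+1}<\infty$, at least $2N$ items are accepted after $\tau_j$, and at least $N$ of them lie outside $\cS$.

At its acceptance time, an item satisfies $\PP_t(i\notin\cS)\le2\delta\,\PP_t(i\in\cS)$. Sum this over the items accepted after $\tau_j$ and condition on $\cF_{\tau_j}$. The expected number of these items outside $\cS$ is at most $2\delta N$. Markov's inequality gives $\PP(\tau_{j+1}<\infty)\le2\delta\,\PP(\tau_j<\infty)$.
\end{proof}
\end{lemma}

If $\cS$ is always a tree or empty, the accepted cubes are closed under taking parents.

We now set up the main count. Let $T$ be large, and fix parameters
\[
\log^2T\le u\le L\le T .
\]
The target accuracy is governed by $L$ and the failure probability by $u$. Let $K$ be minimal with $b_K\le e^{-L}$. With $\vartheta=\log\log T$, put
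\begin{gather*}
n=\lceil\log^2T\rceil,\quad\theta=\vartheta^{-1/2},\quad J=\lceil\theta^{-1}\log n\rceil,\\
h_0=\lceil\vartheta^2\rceil,\quad G_T=e^{\vartheta^3}=T^{o(1)} .
\end{gather*}
Let $\cT_0=\cN_K(X)$ and $\cT_{i+1}=\Phi_n(\cT_i)$. Form $\cT^*$ by adding $h_0$ generations below every cube of $\cT_J$.

Lemma \ref{lem:iso} with $v=3L$ gives $|\cT_0|\le CL$ and $|\cT_{i+1}|+L\le Cn(|\cT_i|+L)$. Also, $2^{dh_0}(Cn)^J=\exp(O(\vartheta^{5/2}))$. Hence the event
\[
\Omega=\big\{|\cT_0|\le CL,\ |\cT^*|\le L\sqrt{G_T},\ \|f\|_\infty\le C\sqrt L\big\}
\]
has probability at least $1-e^{-2L}$. Whenever we apply Lemma \ref{lem:belief}, we replace the random set by the empty set outside $\Omega$.

Round $t$ is the choice of $x_{t+1}$. Call a round $t\in[T/2,T]$ \emph{active} if
\[
a_t\ge e^{-L},\quad s_t\in[1/A,A],\quad\PP_t(\Omega^c)\le e^{-L}.
\]
This is an $\cF_t$-measurable condition. Within a round we abbreviate $x=x_{t+1}$, $\mu=\mu_t(x)$, $\sigma=\sigma_t(x)$, $m=m_t$, $a=a_t$ and $Q_j=Q_j(x)$. An active round is \emph{exploring} if $\sigma\ge T^pa$ and \emph{local} otherwise. The constant $p$ is fixed in the next proof.

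\begin{lemma}\label{lem:explore}
With probability at least $1-Ce^{-u}\log T$, there are at most $C(L^{1/\gamma}+Lu\log T)$ exploring rounds.
\begin{proof}
In an exploring round, $h=\log(\sigma/a)$ lies in $[p\log T,2L]$. Apply \eqref{eq:global} with $v$ a small multiple of $h$. Since $b_K\le a$, we get $M-m\le\sigma$ except with $\PP_t$-probability $CT^2e^{-ch}$. By \eqref{eq:s3}, $m-\mu\le C\sqrt h\,\sigma$. Also, $f(x)\ge\mu-\sqrt h\,\sigma$ except with probability $e^{-h/2}$. So there are $c_1\in(0,1/2]$ and a large $p\ge3/c_1$ for which
\begin{equation}\label{eq:explore}
\PP_t\big(M-f(x)>C\sqrt h\,\sigma\big)\le e^{-c_1h}\le T^{-3}.
\end{equation}

Group these rounds by $h\in[U,2U)$, where $U=2^ip\log T\le2L$. Let $\lambda=C\sqrt{2U}\ge1$, with $C$ as in \eqref{eq:explore}. For a round in the group, let $j$ be the largest level with $b_j\ge\lambda\sigma$, or $0$ if there is none. Then $j\le K$ and $\sigma\ge b_j/(2^\nu\lambda)$. By \eqref{eq:explore},
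\[
\PP_t(\Omega\text{ holds and }Q_j\in\cT_0)\ge1-2e^{-c_1U}.
\]
By Lemma \ref{lem:belief}, with probability at least $1-e^{-u}$, all these cubes lie in one tree of size at most $CL(1+u/U)$. By Lemma \ref{lem:count}, the group then has at most $CU^{d/(2\nu)}L(1+u/U)$ rounds.

Sum over the $O(\log T)$ groups, using $1+d/(2\nu)=1/\gamma$. The terms without $u$ total at most $CL^{1/\gamma}$. The terms with $u$ total at most $CuL^{d/(2\nu)}\le CL^{1/\gamma}$ if $d>2\nu$, and at most $CLu\log T$ otherwise.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:localrounds}
With probability at least $1-Ce^{-u}$, there are at most $CLu\sqrt{G_T}$ local rounds.
\begin{proof}
Fix a local round and let $w=\max(a,\sigma)$. Let $k$ be the largest level with $b_k\ge w$, or $0$ if there is none. Then $k\le K$ and $w>b_{k+1}$. If $k\ge1$, also $w\le b_k$.

\emph{Step 1: the posterior believes that $Q_k\in\cT^*$.} Put $j_0=\max(0,k-n)$. While $k-j_i\ge h_0$, put
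\[
q_i=\lceil\theta(k-j_i)\rceil,\qquad j_{i+1}=j_i+q_i .
\]
Each step multiplies $k-j_i$ by at most $1-\theta$. So there are at most $J$ steps, and every $q_i\le n$.

With $\PP_t$-probability at least $7/8$, the event $\Omega$ and all of the following hold:
\begin{align}
|f(x)-\mu|&\le3\sigma,\label{eq:e1}\\
M-m&\le T^Ca,\label{eq:e2}\\
\max_{Q_k}f-m&\le Cw,\label{eq:e3}\\
\max_{Q_{j_i}}f-m&\le e^{Cq_i}w+C\sqrt{q_i}\,b_{j_i+2q_i},\label{eq:e4}
\end{align}
the last for every step $i$. Indeed, \eqref{eq:e1} fails with probability below $0.01$. By \eqref{eq:global} with $v=3\log T$, \eqref{eq:e2} fails with probability $o(1)$. By \eqref{eq:local} with $q=0$ and $v=4$, \eqref{eq:e3} fails with probability below $0.04$. By \eqref{eq:local} with $q=2q_i$ and $v=(2d+1)q_i$, \eqref{eq:e4} fails with total probability at most $2Je^{-\theta h_0}=o(1)$.

Assume that these events hold. Since $\sigma<T^pa$, \eqref{eq:s3} and \eqref{eq:e1} give $m-f(x)\le Cw\sqrt{\log T}$. We show by induction that $Q_{j_i}\in\cT_i$. If $j_0=0$, the base case is trivial. Otherwise it follows from
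\[
M-f(x)\le(T^C+C\sqrt{\log T})b_k\le b_{k-n}.
\]
For the inductive step, write $h=k-j_i$ and $q=q_i$. By \eqref{eq:e4},
\begin{align*}
\frac{\max_{Q_{j_i}}f-f(x)}{b_{j_{i+1}}}
\le{}&\big(e^{Cq}+C\sqrt{\log T}\big)2^{-\nu(h-q)}\\
&+C\sqrt q\,2^{-\nu q}.
\end{align*}
Uniformly over $h\ge h_0$, we have $q/h\to0$, $q\to\infty$ and $(\log\log T)/h\to0$. The right side is therefore at most $1$ for large $T$. Thus $Q_{j_{i+1}}$ is competitive in $Q_{j_i}$, which completes the induction. The last $j_i$ is within $h_0$ of $k$, so $Q_k\in\cT^*$.

\emph{Step 2: rounds with $\sigma\ge\kappa a/(2A)$.} Apply Lemma \ref{lem:belief} to $\cT^*$, with $\delta=1/8$ and $j=\lceil u\rceil$. With probability at least $1-e^{-u}$, the cubes $Q_k$ of all local rounds lie in one tree of size at most $CLu\sqrt{G_T}$. In the present rounds $\sigma\ge cb_k$, so Lemma \ref{lem:count} gives the required bound.

\emph{Step 3: rounds with $\sigma<\kappa a/(2A)$.} Here $w=a$, and \eqref{eq:s2} gives $\mu-m\ge\kappa a/2\ge cb_k$. Treat such a round as a trial, won if $f(x)\ge\mu$. A win raises $m_t$ by at least $cb_k$. By \eqref{eq:trial} with $\pi=1/2$ and $v=u$, it suffices to count wins. On $\Omega$, there are at most $C\sqrt L$ wins with $k=0$.

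If $k\ge1$, give the round the label $(Q_k,\lfloor m/b_k\rfloor)$. At most $C$ wins share a label. On the event of Step 1, \eqref{eq:e1} and \eqref{eq:e3} give $|\max_{Q_k}f-m|\le Cb_k$. The label then belongs to
\[
\big\{(Q,i)\in\cT^*\times\mathbb Z:\ |i-\max_Qf/b(Q)|\le C\big\},
\]
a set of size at most $C|\cT^*|$. By Lemma \ref{lem:belief}, with probability at least $1-e^{-u}$, at most $CLu\sqrt{G_T}$ labels occur.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:tail}
The following hold for large $T$.

(a) With probability at least $1-e^{-cL}$, either every round in $[T/2,T]$ is active or $r_T\le e^{-L/2}$.

(b) There is a constant $\eta>0$ such that, if $L\le\eta T^\gamma$ and $LuG_T\le T$, then $\PP(r_T>e^{-L/2})\le e^{-cu}$.
\begin{proof}
By \eqref{eq:scale} and Markov's inequality, the last two conditions for activity hold in all these rounds except with probability $Ce^{-cT}+Te^{-L}$. Suppose that $s_t\in[1/A,A]$ and $a_t<e^{-L}$. Then \eqref{eq:global}, with $v$ a small multiple of $L$, gives $r_T\le M-m_t\le e^{-L/2}$ except with $\PP_t$-probability $CT^2e^{-cL}$. A union bound and $L\ge\log^2T$ prove (a).

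In (b), Lemmas \ref{lem:explore} and \ref{lem:localrounds} bound the number of active rounds by $C\eta^{1/\gamma}T+o(T)$, where $C$ does not depend on $\eta$. For small $\eta$ this is below $T/2$, so (a) applies.
\end{proof}
\end{lemma}

\section{Results for Various Settings}\label{sec:results}
\subsection{Arbitrary Smoothness and Dimension}
\begin{theorem}\label{thm:as}
Let $0<\alpha<\min(\gamma,1-\gamma)$. For large $T$, EI satisfies
\[
\PP\big(r_T>e^{-cT^\gamma}\big)\le e^{-cT^\alpha}.
\]
In particular, almost surely $r_T\le e^{-cT^\gamma}$ for all large $T$.
\begin{proof}
Apply Lemma \ref{lem:tail}(b) with $L=\eta T^\gamma$ and $u=T^\alpha$, and then the Borel--Cantelli lemma.
\end{proof}
\end{theorem}

\subsection{Exact Rates on Individual Paths}
Call a path \emph{interior} if no maximizer lies on $\partial X$. Call it \emph{nondegenerate} if, in addition, the maximizer is unique and $f$ is $C^2$ near it with a nonsingular Hessian.

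For rough paths we need to control the second differences $\Delta_yf(x)=f(x+y)+f(x-y)-2f(x)$. Let $W_k(x)$ be the supremum of $|\Delta_yf(x)|$ over $|y|_\infty\le10\cdot2^{-k}$ with $x\pm y\in X$.

\begin{lemma}\label{lem:second}
Let $\nu<2$. There is a constant $C_1$ such that, almost surely, for all large $N$ and all $x\in X$,
\begin{equation}\label{eq:second}
\sum_{k\le N}W_k(x)/b_k\le C_1N .
\end{equation}
\begin{proof}
Fix a cube $Q$ of level $k$. Consider two admissible pairs $(x,y)$ with $x\in Q$, at distance $\delta2^{-k}$ from each other. The difference of their functionals has Fourier transform at most $C\min\{1,(2^{-k}|\omega|)^2,\delta2^{-k}|\omega|\}$ in modulus. By \eqref{eq:fourier}, its standard deviation is at most $Cb_k\delta^\epsilon$ for a fixed $0<\epsilon<\min(\nu,2-\nu)$. Dudley's bound gives $\EE\sup_QW_k\le Cb_k$.

The embedding $H^{\nu+d/2}\subset B^\nu_{\infty,2}$ \cite{triebel} states, for $0<\nu<2$, that
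\[
\sum_{k\ge0}b_k^{-2}\sup_{|y|_\infty\le10\cdot2^{-k}}\|\Delta_y\phi\|_\infty^2\le C\|\phi\|_{H^{\nu+d/2}}^2 .
\]
Along a fixed chain of cubes, $\sum_{k\le N}\sup_{Q_k}W_k/b_k$ is therefore a seminorm of $f$ with mean at most $CN$, and it is at most $C\sqrt N$ on the unit ball of $H$. By concentration, it exceeds $C_1N$ with probability at most $e^{-(d+1)N}$. Take a union bound over the $2^{dN}$ chains and apply Borel--Cantelli.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:path}
Almost surely, EI satisfies the following, with constants that may depend on the realization.

(a) If $\nu<2$ and the path is interior, then
\[
\log(1/r_T)=\Theta\big(T^{2\nu/(2\nu+d)}\big).
\]

(b) If $2<\nu<d/2$ and the path is nondegenerate, then
\[
\log(1/r_T)=\Theta\big(T^{2\nu/d}\big).
\]

(c) If $\nu>2$, $\nu\ge d/2$ and the path is nondegenerate, then $T^{1-o(1)}\le\log(1/r_T)\le C_fT^{2\nu/d}$.
\begin{proof}
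\emph{Step 1: upper bounds on $r_T$.} Case (a) is Theorem \ref{thm:as}. Let $\nu>2$ and $u=\log^2T$. For a rational $\epsilon\in(0,1)$, take $L=\epsilon T^{2\nu/d}$ in case (b) and $L=T^{1-\epsilon}$ in case (c). By Borel--Cantelli, the conclusions of Lemmas \ref{lem:localrounds} and \ref{lem:tail}(a) hold for all large $T$. So there are $o(T)$ local rounds. By \eqref{eq:explore}, eventually every exploring round has $M-f(x)\le C\sqrt L\,\sigma$.

In such a round, let $k\le K$ be the largest level with $b_k\ge\sigma$, or $0$ if there is none. Then $\sigma>b_{k+1}$. The cube $Q_k$ belongs to the tree of cubes $Q$ with $\ell(Q)\le K$ and $\max_Qf\ge M-C\sqrt L\,b(Q)$. A nondegenerate path satisfies $M-f(z)\ge c_f|z-x^*|^2$, where $x^*$ is the maximizer. As $\nu>2$, this tree has size at most
\[
C_f\sum_{k\le K}\Big(1+2^{dk}\min\{1,\sqrt Lb_k\}^{d/2}\Big)\le C_f\big(L+L^{\frac d{2\nu}}\big).
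\]
Lemma \ref{lem:count} gives the same bound for the number of exploring rounds. Thus fewer than $T/2$ rounds are active, for small $\epsilon$ in case (b) and for every $\epsilon$ in case (c). Hence $r_T\le e^{-L/2}$ for large $T$.

\emph{Step 2: the score is not too small.} Put $\beta=\gamma$ if $\nu<2$, and $\beta=2\nu/d$ if $\nu>2$. We show that, for large $t$,
\begin{equation}\label{eq:alower}
a_t\ge\exp(-C_ft^\beta).
\end{equation}
By \eqref{eq:scale}, Lemma \ref{lem:conf}(c) and Borel--Cantelli, eventually $s_t\in[1/A,A]$ and $|f-\mu_t|\le C\sqrt{\log t}\,(\sigma_t+b_t)$ on $X$.

Suppose that a cube $P$ of level $j\le t$ has no data in $P^+$, and that $M-f\le\lambda b_j$ on $P$. There we have $\sigma_t\ge c_0b_j$ and $m_t-\mu_t\le C(\lambda+\sqrt{\log t})\sigma_t$. So \eqref{eq:s1} gives
\begin{equation}\label{eq:hole}
a_t\ge b_j\exp\big(-C(\lambda^2+\log t)\big).
\end{equation}
Some cube with $2^{dj}\le Ct$ has no data in $P^+$, and it allows $\lambda=C_ft^{\nu/d}$. This proves \eqref{eq:alower} for $\nu>2$.

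Now let $\nu<2$, $N=\lceil t^\gamma\rceil$ and $y_k=(8\cdot2^{-k},0,\dots,0)$. For a maximizer $x^*$ and $N<k\le2N$, put $P_k=Q_k(x^*+y_k)$. On $P_k^+$, the first coordinate exceeds that of $x^*$ by an amount in $(6\cdot2^{-k},10\cdot2^{-k})$. These sets are therefore disjoint. Since $x^*$ is an interior maximizer, $M-f\le W_k(x^*)$ on $P_k$ for large $t$.

By Lemma \ref{lem:second} and averaging, some $k$ has $W_k(x^*)\le Cb_k$ and at most $3t/N$ data points in $P_k^+$. Hence some descendant $P$ of $P_k$, of level $k+i$ with $2^{di}\le Ct/N$, has no data in $P^+$. It has level at most $3N$ and allows $\lambda^2\le C(t/N)^{2\nu/d}\le Ct^\gamma$. Now \eqref{eq:hole} proves \eqref{eq:alower}.

\emph{Step 3: the queries are separated.} Let $\rho$ be the sup-norm distance from $x=x_{t+1}$ to the earlier queries, and let $\alpha=\min(\nu,1/2)$. By Sobolev embedding, the unit ball of $H$ is uniformly $\alpha$-H\"older. So $\sigma_t(x)\le C\rho^\alpha$, and $f$ is almost surely $\alpha/2$-H\"older by Kolmogorov's criterion. Eventually $|f(x)-\mu_t(x)|\le t\sigma_t(x)$. Then \eqref{eq:s2} gives $\kappa a_t\le C_ft\rho^{\alpha/2}$. By \eqref{eq:alower}, $\rho\ge\exp(-C_ft^\beta)$.

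\emph{Step 4: a separated query is unlikely to be extremely accurate.} Let $E(t,N)$ be the event that $x=x_{t+1}$ has sup-norm distance at least $10\cdot2^{-N}$ from the earlier queries and from $\partial X$, and that
\begin{itemize}
\item if $\nu<2$: $M-f(x)\le b_{2N}/2$, and \eqref{eq:second} holds at $x$ with $2N$ in place of $N$;
\item if $\nu>2$: $\partial_1f(x)$ exists and $|\partial_1f(x)|\le b_{2N}$.
\end{itemize}
We claim that $\PP(E(t,N))\le Ce^{-cN}$. Condition on $\cF_t$ and assume the distance condition.

Let $\nu<2$. Apply Lemma \ref{lem:bump}(c) to the bumps of the cubes $Q_k(x+y_k)$, $N<k\le2N$. They vanish at the data. Among the points $x$ and $x\pm y_j$, the $k$th bump is nonzero only at $x+y_k$. Thus
\[
\Delta_{y_k}f(x)/b_k=\Delta_{y_k}g(x)/b_k+c_0\xi_k .
\]
On $E(t,N)$, every left side is at most $1$. Except with probability $e^{-cN}$, we have $\sum_k|\xi_k|\le2N$. Together with \eqref{eq:second}, this forces $\Delta_{y_k}g(x)/b_k\ge-C$ for at least $N/2$ indices. Given any such $g$, the corresponding left sides independently exceed $1$ with probability at least $c$. The claim follows.

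Let $\nu>2$. Translate a level-$N$ bump so that its first partial derivative at $x$ has modulus at least $cb_N$. It vanishes at the data, and the Sobolev estimate in Lemma \ref{lem:bump} still bounds its norm by $1$. Apply Lemma \ref{lem:bump}(c) to this function. Given $g$, the event confines $\xi$ to an interval of length $Cb_N$, which proves the claim.

By Borel--Cantelli, only finitely many events $E(t,N)$ with $N\ge t^\beta$ occur. For large $t$, take $N=\lceil C_ft^\beta\rceil$, large enough that Step 3 gives the required distance from the earlier queries. Outside a small neighborhood of the maximizers, $M-f\ge c_f$. Inside it, the distance from $\partial X$ is bounded below, and $M-f\ge c_f|\nabla f|^2$ if the path is nondegenerate. So in all cases
\[
M-f(x_{t+1})\ge c_fb_{2N}^2\ge\exp(-C_ft^\beta).
\]
For each of the finitely many remaining $t$, letting $N\to\infty$ and using Remark \ref{rem:new} shows that $f(x_{t+1})<M$. Hence $r_T\ge\exp(-C_fT^\beta)$.
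\end{proof}
\end{theorem}

For example, the maximizer of Brownian motion is almost surely interior. EI under the Wiener prior, started at $x_1=0$, therefore has $r_T=\exp(-\Theta(\sqrt T))$ almost surely.

\subsection{Expected Regret}
To compare EI with other methods, we use the standard device of hiding a bump.

\begin{lemma}\label{lem:hide}
Fix any method, a cube $R$, $N\ge1$ and $\varepsilon>0$. Let $E$ be an event on which $\|f\|_\infty\le\varepsilon$ and at most $N$ of the first $T$ queries lie in $R^+$. Then, for a constant $C_R$ depending also on $R$,
\[
\PP(r_T\ge\varepsilon)\ge\tfrac14\PP(E)^2\exp\big(-C_R\varepsilon^2N^{2\nu/d}\big).
\]
\begin{proof}
Split $R$ into between $2\cdot3^dN$ and $2\cdot6^dN$ cubes of one level. By averaging, there is one of them, $Q$, such that the event $E'=E\cap\{\text{no query in }Q^+\}$ has probability at least $\PP(E)/2$.

On $E'$, adding $\phi=3\varepsilon\psi_Q/(c_0b(Q))$ to $f$ leaves the run unchanged and makes the regret at least $\varepsilon$. By Cameron--Martin and Cauchy--Schwarz, the shifted event has probability at least $\PP(E')^2\exp(-\|\phi\|_H^2)$. Finally, $\|\phi\|_H^2\le C_R\varepsilon^2N^{2\nu/d}$.
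\end{proof}
\end{lemma}

\begin{theorem}\label{thm:mean}
If $\nu<d/2$, EI satisfies
\[
\EE r_T=\exp\big(-\Theta(T^{2\nu/(2\nu+d)})\big),
\]
and no method improves on this beyond the constant in the exponent. If $\nu\ge d/2$, EI satisfies $\EE r_T\le\exp(-T^{1/2-o(1)})$. The power $1/2$ is optimal when $\nu=d/2$.
\begin{proof}
Apply Lemma \ref{lem:tail}(b) with $u=L$. If $\nu<d/2$, then $\gamma<1/2$ and we can take $L=\eta T^\gamma$. Otherwise take $L=\sqrt{T/G_T}$. Since $r_T\le2\|f\|_\infty$, Cauchy--Schwarz gives $\EE r_T\le Ce^{-cL}$.

For the lower bound, the unit ball of $H$ has sup-norm metric entropy $O(\varepsilon^{-\alpha})$ with $\alpha=d/(\nu+d/2)<2$ \cite{bs}. Li and Linde \cite{ll} proved that such a bound implies $-\log\PP(\|f\|_\infty\le\varepsilon)=O(\varepsilon^{-2\alpha/(2-\alpha)})$. Here this is $O(\varepsilon^{-d/\nu})$; see also \cite{vv} for the Mat\'ern case.

Use Lemma \ref{lem:hide} with $R=X$, $N=T$, $E=\{\|f\|_\infty\le\varepsilon\}$ and $\varepsilon=T^{-\gamma\nu/d}$. Then $\varepsilon^{-d/\nu}=\varepsilon^2T^{2\nu/d}=T^\gamma$. So every method has $\EE r_T\ge e^{-CT^\gamma}$.
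\end{proof}
\end{theorem}

\begin{remark}\label{rem:open}
We do not determine the expected rate of EI when $\nu>d/2$. There the power of $T$ in the exponent lies between $1/2$ and $\gamma$. We also do not determine the exact pathwise rate for $\nu=2$, for boundary maxima, or in case (c) of Theorem \ref{thm:path}. Theorem \ref{thm:as} holds in all these cases.
\end{remark}

\subsection{Comparison with GP-UCB and Thompson Sampling}
GP-UCB \cite{srinivas} maximizes $\mu_t+\sqrt{\beta_t}\sigma_t$, usually with $\beta_t=O(\log(t+1))$. Thompson sampling maximizes a fresh posterior sample. For every $\nu$ and $d$, EI beats both by more than any power of $T$ in expected simple regret.

\begin{theorem}
Start from a fixed point $x_1$. Thompson sampling, and GP-UCB with $\beta_t=O(\log(t+1))$, satisfy $\EE r_T\ge T^{-C}$ for large $T$.
\begin{proof}
Choose a cube $R$ and a smooth $\phi:\mathbb R^d\to[0,3]$ with $\phi(x_1)=3$ and $\phi=0$ on $R^+$. By the small ball bound above and Cameron--Martin, the event $\|f-\phi\|_\infty\le1$ has positive probability.

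Apply Lemma \ref{lem:conf}(c), with $K=T$ and $v=4\log T$, to the residuals of $f$ and of the posterior samples in all rounds $1\le t<T$. All these bounds hold with probability $1-o(1)$. Let $E$ be their intersection with the preceding event. Then $\PP(E)\ge c$.

On $E$, the function being maximized equals $f(x_1)\ge2$ at $x_1$. On $R^+$ it is at most $1+C\sqrt{\log T}(\sigma_t+b_T)$. So every query in $R^+$ has $\sigma_t\ge c/\sqrt{\log T}$. By Lemma \ref{lem:count} with $\cT=\{X\}$, there are at most $C(\log T)^{d/(2\nu)}$ such queries. Lemma \ref{lem:hide} with $\varepsilon=4$ completes the proof.
\end{proof}
\end{theorem}

\subsection{Estimated Mean and Amplitude}
EGO \cite{jones} uses the ordinary kriging predictor, which is the best linear predictor whose weights sum to one. It multiplies the corresponding prediction variance by the maximum likelihood estimate
\[
s_t^2=\frac1t\min_{z\in\mathbb R}(Y_t-z\mathbf1)^\top\Sigma_t^{-1}(Y_t-z\mathbf1),
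\]
where $Y_t$ lists the observations and $\Sigma_t$ is their kernel matrix. This estimate can prevent convergence on a fixed smooth objective \cite{bull}. On sample paths it does not affect our rates.

\begin{corollary}
Let the objective be an unknown constant plus a $\nu$-regular process whose kernel is known up to an unknown positive factor. Then the bounds for EI in Theorems \ref{thm:as}, \ref{thm:path} and \ref{thm:mean} hold for EGO with $n_0\ge2$.
\begin{proof}
The queries and the regret do not change when a constant is added to the objective or the working kernel is rescaled. We may therefore use the true kernel and the objective $f'=Z+f-f(x_1)$, where $Z$ is an independent standard normal. The map $(z,\phi)\mapsto z+\phi-\phi(x_1)$ is a bounded surjection from $\mathbb R\oplus H$ onto $H$. Hence $f'$ is $\nu$-regular.

Ordinary kriging projects $f(x)-f(x_1)$ onto the observed increments $f(x_i)-f(x_1)$. Its mean and variance are therefore the posterior mean and variance of $f'$. Likewise, $ts_t^2$ is the squared Mahalanobis norm of these increments, so
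\[
ts_t^2=\sum_{i=2}^t\frac{(f'(x_i)-\mu_{i-1}(x_i))^2}{\sigma_{i-1}(x_i)^2}.
\]
By induction and Remark \ref{rem:new}, almost surely $s_t>0$ and all queries are distinct. Given the past, each summand is the square of a standard normal. Thus $ts_t^2$ has the $\chi^2_{t-1}$ law, and \eqref{eq:scale} holds.
\end{proof}
\end{corollary}

\end{document}
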